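\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\lip}{Lip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\img}{\mathbf{i}}
\newcommand{\convd}{\overset{d}{\to}}

\begin{document}

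\title{Optimal variance growth and exact Berry--Esseen exponents for non-stationary and non-mixing triangular arrays of random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the normal approximation holds for triangular arrays of $\eta$-weakly dependent random fields, and how accurate it is. Consider $N$ separated sites in $\bR^d$, bounded moments of order $m>2$, and dependence coefficients of order $r^{-\beta}$. Define $s$ by $1/(s-1)=d/\beta+1/(m-1)$, and let $\sigma^2$ be the variance of the sum. For $s>2$ we prove the central limit theorem under the single condition $N/\sigma^s\to0$, so the variance may be much smaller than the sample size. Neither $s>2$ nor this condition can be weakened. When $\sigma^2$ is of order $N$, we prove that the worst-case Kolmogorov distance to the normal law is $N^{-\gamma+o(1)}$, where
\[
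\gamma=\min\Big\{\frac{s-2}{2},\ \frac{2\beta-d}{4(\beta+d)}\Big\}.
\]
In particular, no polynomial rate of decay guarantees the classical order $N^{-1/2}$. Two explicit arrays give the lower bounds. As an application, we treat least squares estimation when the limiting covariance of the score may be singular.
\end{abstract}

\section{Introduction}\label{sec_intro}

Inference for spatial and spatio-temporal data rests on the normal approximation of sums over irregular regions. The summands are usually heterogeneous, their law may change with the sample size, and simple models with discrete innovations are not mixing. The $\eta$-weak dependence of \citet{DL99}, which restricts only covariances of bounded Lipschitz functions, allows for all of these features. Two questions then arise. For which moments, decay rates and variances is the normal approximation valid? How large can its error be?

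Our starting point is the work of \citet{PP24}. They prove a central limit theorem (CLT) for non-stationary $\eta$-weakly dependent arrays on $N$ sites of $\bR^d$ with $m>2$ moments. If the coefficients decay like $r^{-\beta}$, their theorem needs $\beta>\max\{2d,\,d(m-1)/(m-2)\}$, and it needs the variance $\sigma^2$ of the sum to be of order $N$. It gives no rate. The same variance condition appears in \citet{B82} and \citet{JP09}. It excludes sums with strong cancellation and scores whose limiting covariance is singular. For stationary sequences, \citet{DW07} obtain a CLT with rates when $\beta>4+2/(m-2)$, using a weaker, time-ordered coefficient. Their exponent for characteristic functions approaches $1/4$ as $m,\beta\to\infty$. \citet{CSS22} treat stationary fields under a causal coefficient.

More is known under additional structure. \citet{J21} shows that a Lyapunov condition of any order greater than two suffices for finitely dependent sequences, however much the summands cancel, and asks about extensions of his results to mixing conditions. \citet{R95} and \citet{H21} allow slowly growing variances for strongly mixing arrays with a single time index. In several dimensions, the method of cumulants allows any polynomial growth of the variance, but uses all moments and decay faster than every power; see \citet{BYY26}. The rate $N^{-1/2}$ is known for suitable functionals of independent sequences; see \citet{Ji16,Ji23} and \citet{LWZ26}. None of these results answers either question for $\eta$-weakly dependent fields.

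Our answers are expressed through one index $s$, defined by
\begin{equation}\label{def_s}
\frac1{s-1}=\frac d\beta+\frac1{m-1}.
\end{equation}
Theorem \ref{thm_clt} shows that, for $s>2$, the CLT holds whenever $N/\sigma^s\to0$. This is Lyapunov's condition for independent summands with bounded moments of order $s$. For every sequence of variances in $[1,N]$ that violates it, there is an array for which the CLT fails. Theorem \ref{thm_rate} shows that, when $\sigma^2$ is of order $N$, the exact Berry--Esseen exponent is
\begin{equation}\label{def_gamma}
\gamma=\min\{\gamma_1,\gamma_2\},\qquad \gamma_1=\frac{s-2}{2},\qquad \gamma_2=\frac{2\beta-d}{4(\beta+d)}.
\end{equation}
This holds in every dimension and in the whole range $s>2$. The exponent $\gamma_1$ is the one suggested by the analogy with independent summands. The exponent $\gamma_2$ has no such analogue, and it is always below $1/2$. It comes from small oscillations in the law of the sum, which the $\eta$-coefficients barely detect.

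The upper bounds follow from a screening inequality, Lemma \ref{lem_screen}. It says that the effect of a group of sites on the characteristic function of the sum can be computed from a neighbourhood of that group. Its proof combines an expansion over successive shells, in the manner of \citet{T80}, with the duplicate variables of statistical mechanics \citep{G70}. Applied at all dyadic scales, it gives a differential equation for the characteristic function with a polynomial coefficient. We then identify the limit by the theorem of \citet{M39}, as \citet{J88} does in the method of cumulants. Applied while the summands are gradually damped, the same inequality controls high frequencies.

Section \ref{sec_wd} defines the class of arrays and presents the two extremal examples. Section \ref{sec_limit} states the main theorems and the two estimates behind them. Section \ref{sec_app} applies them to least squares, and Section \ref{sec_summary} concludes. All proofs are in Appendix \ref{sec_proofs}.

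Throughout, $|A|$ is the cardinality of a finite set, $\img$ is the imaginary unit, and $\Phi$ is the standard normal distribution function. We put $b=\beta/d$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They may depend on the parameters $d,m,\beta,K$ introduced below, and on $v,\delta,L$ where these appear. They never depend on the field or on its index set.

\section{Weakly dependent triangular arrays and two obstructions to normality}\label{sec_wd}

We equip $\bR^d$ with the maximum metric $\rho$. The index sets may have any shape, subject to the following condition.

\begin{assumption}\label{ass_sep}
Every index set $D\subset\bR^d$ is finite, and distinct points of $D$ are at distance at least $1$.
\end{assumption}

For a centered real field $X=(X_i)_{i\in D}$ and $A\subset D$, write
\[
X_A=(X_i)_{i\in A},\qquad S_A=\sum_{i\in A}X_i,\qquad \varphi_A(\theta)=\E e^{\img\theta S_A}.
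\]
Put $N=|D|$, $S=S_D$, $\varphi=\varphi_D$ and $\sigma^2=\var S$. If $\sigma>0$, let
\[
\Delta(X)=\sup_{x\in\bR}|\prob(S\le\sigma x)-\Phi(x)|.
\]
For the $n$th row of a triangular array $\{X_{i,n}:i\in D_n,\,n\ge1\}$ we write $N_n$, $S_n$ and $\sigma_n$.

\subsection{Weak dependence}

For $r>0$, let $\eta(r)$ be the smallest number such that
\begin{equation}\label{def_eta}
|\cov(f(X_U),g(X_V))|\le\big(|U|\,\|g\|_\infty\lip f+|V|\,\|f\|_\infty\lip g\big)\,\eta(r)
\end{equation}
for all $U,V\subset D$ with $\rho(U,V)\ge r$ and all bounded Lipschitz real functions $f,g$. Lipschitz constants refer to the sum of the coordinatewise distances. The supremum of $\eta(r)$ over the rows of an array is the coefficient $\bar\eta(r)$ in Definition 1 of \citet{PP24}.

\begin{definition}\label{def_class}
Let $m\in(2,\infty)$ and $\beta,K>0$. The class $\cW(d,m,\beta,K)$ consists of the centered fields, on index sets satisfying Assumption \ref{ass_sep}, for which
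\[
\max_{i\in D}\E|X_i|^m\le K\qquad\text{and}\qquad \eta(r)\le Kr^{-\beta}\quad(r\ge1).
\]
\end{definition}

The last bound also holds for $0<r<1$, because then $\eta(r)=\eta(1)$. The class is closed under restriction to subsets of $D$, and under replacing $X_i$ by $a_iX_i$ for deterministic weights $|a_i|\le1$. It grows when $\beta$ is lowered. The index \eqref{def_s} satisfies $1<s<\min\{m,b+1\}$, and
\[
s>2\iff \beta>d\,\frac{m-1}{m-2}.
\]
It is the counterpart of the tail exponent in the Fuk--Nagaev inequality for strongly mixing sequences \citep[Chapter 6]{R17}.

In the two examples below, $D=\{1,\dots,n\}^d$, and $K_0$ is a constant depending only on $d,m,\beta$.

\subsection{An array with rare common shocks}\label{sec_shock}

The first example adapts a familiar source of counterexamples for mixing sequences, namely long stretches on which the process takes one large value; compare \citet{DMR94}. Fix any $\sigma$ with $1\le\sigma\le\sqrt N$, and set
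\[
\ell=\lceil\sigma^{(s-1)/\beta}\rceil,\qquad J=\lfloor n/\ell\rfloor^d,\qquad \nu=\tfrac1{12}\min\{1,N\sigma^{-s}\}.
\]
Since $s-1<b$, we have $\ell\le n$. Choose disjoint cubes $Q_1,\dots,Q_J\subset D$ with $\ell^d$ sites each. Let $G_i$ be standard normal. Let $\xi_j$ take each of the values $\pm1$ with probability $\nu/(2J)$ and be zero otherwise. Take all these variables independent, and define
\begin{equation}\label{shock}
X_i=\sigma\sqrt{\frac{1-\nu}{N}}\;G_i+\frac{\sigma}{\ell^d}\sum_{j=1}^J\xi_j\mathbf 1\{i\in Q_j\}.
\end{equation}
For all $m>2$ and $\beta>0$, this field has two properties.
\begin{enumerate}
\item[(i)] It belongs to $\cW(d,m,\beta,K_0)$, and $\var S=\sigma^2$.
\item[(ii)] $\Delta(X)\ge c\min\{1,N\sigma^{-s}\}$.
\end{enumerate}
They are verified in Section \ref{pf_shock}.

\subsection{An exchangeable array with a hidden oscillation}\label{sec_osc}

The second example has Gaussian tails and no large shocks. Let $b>1$ and fix an integer $k\ge2b+1$. Take a nonzero smooth function $\omega$, supported in $(-1,1)$, with $\|\omega^{(k)}\|_\infty\le1/2$. Put
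\begin{equation}\label{osc}
q=N^{3/(4b+4)},\qquad \zeta(x)=e^{x^2/(2N)}\,\omega^{(k)}(x/q).
\end{equation}
Let $X$ have density $1+\zeta(\sum_ix_i)$ with respect to the standard Gaussian measure on $\bR^D$. This field has two properties.
\begin{enumerate}
\item[(i)] It is well defined, it belongs to $\cW(d,m,\beta,K_0)$, and $\var S=N$.
\item[(ii)] $\Delta(X)=c\,q/\sqrt N=c\,N^{-\gamma_2}$.
\end{enumerate}
They are verified in Section \ref{pf_osc}.

The choice of $q$ has a simple explanation. In the law of $S$, a mass of order $q/\sqrt N$ is moved by a distance $q$. The displacement is shared by $N$ sites, so it contributes only $q^2N^{-3/2}$ to $\eta$. It is smoothed away once many more than $q^2$ sites are unobserved, and two sets at distance $r$ leave at least $cr^d$ sites unobserved. The decay condition therefore permits $q^2N^{-3/2}=(q^2)^{-b}$.

\section{Asymptotic theory for weakly dependent triangular arrays}\label{sec_limit}

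The CLT uses the following two assumptions.

\begin{assumption}\label{ass_class}
All rows belong to one class $\cW(d,m,\beta,K)$ with $s>2$.
\end{assumption}

\begin{assumption}\label{ass_var}
$N_n/\sigma_n^{s}\to0$ as $n\to\infty$.
\end{assumption}

\begin{theorem}\label{thm_clt}
\leavevmode
\begin{enumerate}
\item[(i)] Under Assumptions \ref{ass_class} and \ref{ass_var}, $\sigma_n^{-1}S_n\convd\mathcal N(0,1)$.
\item[(ii)] Let $m>2$ and $\beta>0$ be arbitrary, and let $D_n=\{1,\dots,n\}^d$. Let $\sigma_n^2\in[1,N_n]$ be any sequence that violates Assumption \ref{ass_var}. Then there is an array with rows in $\cW(d,m,\beta,K_0)$ and $\var S_n=\sigma_n^2$ for which $\sigma_n^{-1}S_n$ does not converge to $\mathcal N(0,1)$. In particular, if $s\le2$, the CLT can fail with $\sigma_n^2=N_n$.
\end{enumerate}
\end{theorem}

\begin{remark}
The critical size of the variance is thus $N_n^{2/s}$. If $\liminf\sigma_n^2/N_n>0$, then Assumption \ref{ass_var} follows from $s>2$, and the requirement $\beta>2d$ is not needed. One difference from the CLT of \citet{PP24} should be noted. Their theorem uses \eqref{def_eta} only when one set is a singleton or $|U|+|V|\le4$, whereas we use it for all sets. The latter is the coefficient that is bounded in their examples and in their heredity results for transformations and Bernoulli shifts.
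\end{remark}

For $\bR^k$-valued fields we read Definition \ref{def_class} with the Euclidean norm at each site. Different directions may then fluctuate on different scales.

\begin{corollary}\label{cor_vec}
Let an $\bR^k$-valued array satisfy Assumption \ref{ass_class}, and put $\Sigma_n=\var S_n$. If the smallest eigenvalue satisfies $N_n/\lambda_{\min}(\Sigma_n)^{s/2}\to0$, then $\Sigma_n^{-1/2}S_n\convd\mathcal N(0,I_k)$.
\end{corollary}

We next give the accuracy of the approximation under the usual variance condition. Recall $\gamma_1$, $\gamma_2$ and $\gamma$ from \eqref{def_gamma}.

\begin{theorem}\label{thm_rate}
Let $s>2$.
\begin{enumerate}
\item[(i)] For all $v,\delta>0$ there is a constant $C$ such that every $X\in\cW(d,m,\beta,K)$ with $\sigma^2\ge vN$ satisfies
\[
\Delta(X)\le C\big(N^{-\gamma_1}+N^{-\gamma_2+\delta}\big).
\]
\item[(ii)] For every $n$ there is a field $X\in\cW(d,m,\beta,K_0)$ on $\{1,\dots,n\}^d$ with $\sigma^2=N$ and $\Delta(X)\ge cN^{-\gamma}$.
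\end{enumerate}
Hence, for $K\ge K_0$, $v\le1$ and $N=n^d$, the supremum of $\Delta(X)$ over the fields in \textup{(i)} with $N$ sites is $N^{-\gamma+o(1)}$. If $\gamma_1<\gamma_2$, it lies between two constant multiples of $N^{-\gamma}$.
\end{theorem}

\begin{remark}
Take $d=2$ and $m=4$, so that $s>2$ means $\beta>3$. For $\beta=6$ we have $s=5/2$. The critical variance is $N^{4/5}$, and the worst-case error in Theorem \ref{thm_rate} has exact order $N^{-1/4}$. For $\beta=12$ we have $s=3$. The critical variance is $N^{2/3}$, and the worst-case error is $N^{-11/28+o(1)}$.
\end{remark}

The positive parts of both theorems come from two estimates for the characteristic function. The first makes no assumption on the variance.

\begin{proposition}\label{prop_ode}
Let $s>2$. There are constants $\kappa,u_0,C>0$ with the following property. For every $X\in\cW(d,m,\beta,K)$ and $0<u\le u_0$, there is a complex polynomial $P$ of degree less than $m$ such that $P(0)=0$, $|P'(0)+\sigma^2|\le CNu^{s-2}$, and
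\begin{equation}\label{ode}
|\varphi'(\theta)-P(\theta)\varphi(\theta)|\le CNu^{s-1}\big\{|\varphi(\theta)|+u^\kappa(1+Nu^s)\big\},\qquad|\theta|\le u.
\end{equation}
If $s<3$, one may take $P(\theta)=-\sigma^2\theta$.
\end{proposition}

\begin{proposition}\label{prop_high}
Let $s>2$, $v>0$ and $0<\delta\le1$. There are constants $u_1,c,C>0$ such that every $X\in\cW(d,m,\beta,K)$ with $\sigma^2\ge vN$ satisfies
\begin{equation}\label{high}
|\varphi(\theta)|\le Ce^{-cN\theta^2}+CN|\theta|^{2b+1-\delta},\qquad|\theta|\le u_1.
\end{equation}
\end{proposition}

The power of $|\theta|$ in \eqref{high} does not involve $m$. This is why the two obstructions of Section \ref{sec_wd} enter \eqref{def_gamma} separately.

\section{An application in least squares estimation}\label{sec_app}

Consider the spatial or spatio-temporal regression
\[
Y_{i,n}=z_{i,n}'\xi_0+X_{i,n},\qquad i\in D_n,
\]
with deterministic regressors $z_{i,n}\in\bR^k$ of norm at most one. Put
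\[
J_n=\sum_{i\in D_n}z_{i,n}z_{i,n}',\qquad \Omega_n=\var\Big(\sum_{i\in D_n}z_{i,n}X_{i,n}\Big).
\]
Suppose that $J_n$ is invertible, and let $\widehat\xi_n$ be the least squares estimator. One usually assumes that $\Omega_n/N_n$ has a positive definite limit. This fails, for instance, if a regressor is active on a vanishing fraction of the sites. It can also fail if the errors are mostly net flows between neighbours, which cancel in the sum.

\begin{theorem}\label{thm_ls}
Let the errors satisfy Assumption \ref{ass_class}.
\begin{enumerate}
\item[(i)] If $\lambda_{\min}(\Omega_n)/N_n^{2/s}\to\infty$, then $\Omega_n^{-1/2}J_n(\widehat\xi_n-\xi_0)\convd\mathcal N(0,I_k)$.
\item[(ii)] If $\lambda_{\min}(\Omega_n)\ge vN_n$, then for every $\delta>0$,
\[
\sup_{a\ne0}\,\sup_{x\in\bR}\left|\prob\left(\frac{a'(\widehat\xi_n-\xi_0)}{(a'J_n^{-1}\Omega_nJ_n^{-1}a)^{1/2}}\le x\right)-\Phi(x)\right|\le CN_n^{-\gamma+\delta}.
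\]
\end{enumerate}
The exponents $2/s$ and $\gamma$ cannot be improved, even when the only regressor is an intercept.
\end{theorem}

Part (ii) bounds the coverage error of normal confidence intervals based on the true standard error. The estimation of $\Omega_n$ is a separate problem that we do not treat.

\section{Summary}\label{sec_summary}

For triangular arrays of $\eta$-weakly dependent random fields, moments of order $m$ and decay of order $\beta$ combine into one effective moment index $s$. If $s>2$, the CLT holds as soon as the variance is large compared with $N^{2/s}$, and this threshold is exact. If the variance is of order $N$, the worst-case error is the larger of those produced by rare common shocks and by a hidden oscillation, up to a factor $N^{o(1)}$.

Some questions remain open. We have not determined the factor $N^{o(1)}$ when $\gamma_2\le\gamma_1$, and we give no upper bound on the rate when $\sigma^2=o(N)$. Our lower bounds use laws that change with $n$, so they do not exclude better rates for a fixed stationary field.

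\appendix

\section{Proofs}\label{sec_proofs}

In Lemmas \ref{lem_cov} and \ref{lem_screen}, $X\in\cW(d,m,\beta,K)$ and $s>2$. For $r\ge1$ define a frequency and a truncation level by
\[
\theta_r=r^{-\beta/(s-1)},\qquad T_r=r^{\beta/(m-1)}.
\]
By \eqref{def_s},
\begin{equation}\label{scales}
\theta_r^{s-1}=T_r^{1-m}=r^{-\beta},\qquad r^d\,T_r\,\theta_r=1.
\end{equation}
For $B\subset D$ let $B^r=\{i\in D:\rho(i,B)\le r\}$. For an integer $r\ge1$, let $\cD_r$ be the partition of $D$ into its nonempty intersections with the cubes $r(j+[0,1)^d)$, $j\in\bZ^d$. A half-open unit cube contains at most one site. Hence
\begin{equation}\label{count}
|B|\le r^d,\quad |B^r|\le(3r)^d\quad(B\in\cD_r),\qquad \sum_{B\in\cD_r}|B^r|\le3^dN.
\end{equation}

\begin{lemma}\label{lem_cov}
For $i\in D$ and $r\ge1$,
\[
\sum_{j\in D}|\cov(X_i,X_j)|\le C,\qquad \sum_{j:\,\rho(i,j)>r}|\cov(X_i,X_j)|\le C\theta_r^{s-2}.
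\]
In particular, $\E S_A^2\le C|A|$ and $|\varphi_A(\theta)-1|\le C\theta^2|A|$ for all $A\subset D$.
\end{lemma}

\begin{proof}
We use the usual truncation argument, as in Lemma A.1 of \citet{PP24}. Let $i\ne j$ and clip both variables to $[-T,T]$. By \eqref{def_eta} and H\"older's inequality, $|\cov(X_i,X_j)|\le C(T\rho(i,j)^{-\beta}+T^{2-m})$. The choice $T=T_{\rho(i,j)}$ gives the bound $C\rho(i,j)^{-a}$, where
\[
a=\beta\,\frac{m-2}{m-1}=d+\beta\,\frac{s-2}{s-1}>d.
\]
A ball of radius $t\ge1$ contains at most $Ct^d$ sites, so summing over dyadic annuli proves the lemma.
\end{proof}

\begin{lemma}[Screening]\label{lem_screen}
Let $r>0$, let $L\ge1$ be an integer, and let $B^r\subset A\subset A'\subset D$ with $B\neq\emptyset$. For a bounded Lipschitz function $\psi:\bR\to\mathbb C$ and $\theta\in\bR$, put
\[
\Gamma=\E\big[\psi(S_B)e^{\img\theta S_{A'}}\big]\varphi_A(\theta)-\E\big[\psi(S_B)e^{\img\theta S_A}\big]\varphi_{A'}(\theta).
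\]
Then
\[
|\Gamma|\le C\Big\{\big(|A|\lip\psi+|A'|\,|\theta|\,\|\psi\|_\infty\big)r^{-\beta}+\|\psi\|_\infty(\theta^2|A|)^{L/2}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $X^*$ be an independent copy of $X$, with sums $S_A^*$. For $F=f(X_U,X_U^*)$ and $G=g(X_V,X_V^*)$ we have
\[
\cov(F,G)=\E\cov(F,G\mid X^*)+\cov\big(\E[F\mid X^*],\E[G\mid X^*]\big),
\]
and \eqref{def_eta} applies to each term. Thus \eqref{def_eta} holds for the pair $(X,X^*)$ up to a constant factor. The same is true for complex functions, by taking real and imaginary parts.

By independence,
\[
\Gamma=\E\Big[\big(\psi(S_B)-\psi(S_B^*)\big)e^{\img\theta(S_{A'}+S_A^*)}\Big].
\]
Put $r'=r/(2L)$. Split $B^r$ into $I_0=B$ and the shells
\[
I_l=\{i\in D:(l-1)r'<\rho(i,B)\le lr'\},\qquad1\le l\le2L.
\]
Let $z_l=\exp\{\img\theta(S_{I_l}+S_{I_l}^*)\}$. For $0\le l\le2L$ define
\begin{align*}
F_l&=\big(\psi(S_B)-\psi(S_B^*)\big)\,z_0\prod_{j=1}^l(z_j-1),\\
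G_l&=\exp\big\{\img\theta(S_{A'\setminus B^r}+S^*_{A\setminus B^r})\big\}\prod_{j=l+1}^{2L}z_j.
\end{align*}
Then $\Gamma=\E[F_0G_0]$ and $F_{l-1}G_{l-1}=F_{l-1}G_l+F_lG_l$. Therefore
\begin{equation}\label{expand}
\Gamma=\sum_{l=1}^{2L}\E[F_{l-1}G_l]+\E[F_{2L}G_{2L}].
\end{equation}

Exchanging $X$ and $X^*$ changes the sign of $F_{l-1}$. Hence $\E F_{l-1}=0$, and each term of the sum in \eqref{expand} is a covariance. The factor $F_{l-1}$ depends on at most $|A|$ sites and $G_l$ on at most $|A'|$ sites. These two sets are at distance at least $r'$, since the shell $I_l$ lies between them. Moreover,
\[
\|F_{l-1}\|_\infty\le C\|\psi\|_\infty,\quad \lip F_{l-1}\le C(\lip\psi+|\theta|\,\|\psi\|_\infty),\quad |G_l|=1,\quad\lip G_l\le|\theta|.
\]
So the sum is bounded by $C(|A|\lip\psi+|A'|\,|\theta|\,\|\psi\|_\infty)r^{-\beta}$.

The last term of \eqref{expand} has modulus at most $2^{L+1}\|\psi\|_\infty\E\prod_{j=1}^L|z_{2j}-1|$. The shells $I_2,I_4,\dots,I_{2L}$ are at mutual distance at least $r'$. Splitting off one factor at a time gives
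\[
\E\prod_{j=1}^L|z_{2j}-1|\le\prod_{j=1}^L\E|z_{2j}-1|+C|A|\,|\theta|\,r^{-\beta}.
\]
Finally, $\E|z_l-1|\le C|\theta|\,|A|^{1/2}$ by Lemma \ref{lem_cov}.
\end{proof}

\begin{lemma}[\citealp{M39}]\label{lem_marc}
If $Q$ is a polynomial and $e^{Q}$ is a characteristic function, then $Q$ has degree at most two.
\end{lemma}

\begin{lemma}[Esseen's inequality; \citealp{F71}, Section XVI.3]\label{lem_esseen}
There is an absolute constant $C$ such that, whenever $0<\sigma<\infty$ and $U>0$,
\[
\Delta(X)\le C\int_0^U\big|\varphi(\theta)-e^{-\sigma^2\theta^2/2}\big|\frac{d\theta}{\theta}+\frac{C}{\sigma U}.
\]
\end{lemma}

\subsection{Proof of results in Section \ref{sec_wd}}

\subsubsection{Verification of the example in Section \ref{sec_shock}}\label{pf_shock}

Clearly $X$ is centered and $\var S=\sigma^2(1-\nu)+\sigma^2\nu=\sigma^2$. Put $M=\ell^d$ and $p=\nu/J\le1/12$. Since $J\ge N/(2^dM)$, we have $p\le2^dM\sigma^{-s}$.

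The Gaussian term in \eqref{shock} has variance at most one. By \eqref{def_s}, $M^{m-1}\ge\sigma^{(s-1)(m-1)/b}=\sigma^{m-s}$. So the $m$th absolute moment of the shock term is at most
\[
p(\sigma/M)^m\le2^d\sigma^{m-s}M^{1-m}\le2^d.
\]
Since $\ell\le2\sigma^{(s-1)/\beta}$, its first absolute moment is at most
\[
p\sigma/M\le2^d\sigma^{1-s}\le2^{d+\beta}\ell^{-\beta}.
\]
Deleting the shock term makes the variables independent. It changes the covariance in \eqref{def_eta} by at most $2p\sigma/M$ times the bracket there. Hence $\eta(r)\le2^{d+\beta+1}\ell^{-\beta}$ for all $r$. Also $\eta(r)=0$ for $r\ge\ell$, because two sets at that distance meet no common cube. This proves (i).

With $y=1-\cos t$, the characteristic function of $S/\sigma$ is $f(t)=e^{-(1-\nu)t^2/2}(1-py)^J$. From $|t|\ge2\arcsin\sqrt{y/2}$ and $\arcsin x\ge x+x^3/6$ we get $t^2/2\ge y+y^2/6$. Also $\log(1-x)\ge-x-x^2$ on $[0,1/2]$. Thus
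\[
\log f(t)+t^2/2\ge\nu\,(t^2/2-y-py^2)\ge\nu y^2/12,
\]
and so $f(t)-e^{-t^2/2}\ge\nu e^{-t^2/2}(1-\cos t)^2/12$. Integrating against the standard normal density gives
\[
\E e^{-(S/\sigma)^2/2}-\int e^{-x^2/2}\,d\Phi(x)\ge c\nu.
\]
The function $e^{-x^2/2}$ has total variation $2$, so the left side is at most $2\Delta(X)$. This proves (ii).

\subsubsection{Verification of the example in Section \ref{sec_osc}}\label{pf_osc}

Since $1\le q\le\sqrt N$, we have $|\zeta|\le e^{1/2}/2<1$. The proposed measure is therefore positive, and under it $S$ has density
\[
(2\pi N)^{-1/2}\big\{e^{-x^2/(2N)}+\omega^{(k)}(x/q)\big\}.
\]
As $k\ge3$, the function $\omega^{(k)}$ is orthogonal to $1$, $x$ and $x^2$. So the measure has mass one, $\E S=0$ and $\E S^2=N$. By exchangeability $\E X_i=0$. The $m$th absolute moments are at most twice the Gaussian ones. Integrating the density gives $\Delta(X)=q\|\omega^{(k-1)}\|_\infty/\sqrt{2\pi N}$, which is (ii). It remains to bound $\eta$.

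Let $\E_0$ denote expectation under the standard Gaussian measure. Put
\[
\chi(x)=q\,e^{x^2/(2N)}\omega^{(k-1)}(x/q),\qquad\text{so that}\qquad \zeta(x)=\chi'(x)-x\chi(x)/N.
\]
Let $F$ be a bounded Lipschitz function of the coordinates in $W\subset D$, and let $h=N-|W|$. Gaussian integration by parts gives
\begin{equation}\label{ibp}
\E F-\E_0F=\E_0[F\zeta(S)]=-\frac1N\sum_{i\in W}\E_0[\partial_iF\,\chi(S)]=-\frac1N\sum_{i\in W}\E_0[\partial_iF\,\chi_h(S_W)].
\end{equation}
Here $\chi_h$ is the convolution of $\chi$ with the $\mathcal N(0,h)$ density $\phi_h$, and $\chi_0=\chi$. We claim that
\begin{equation}\label{chi}
\E_0|\chi_h(S_W)|\le Cq^2N^{-1/2}\min\big\{1,(q^2/h)^{(k-1)/2}\big\}.
\end{equation}
The first bound in the minimum follows from $\E_0|\chi_h(S_W)|\le\E_0|\chi(S)|$. For the second, let $h\ge1$ and integrate by parts $k-1$ times:
\[
\chi_h(y)=(-1)^{k-1}q^k\int\omega(x/q)\,\partial_x^{k-1}\big[e^{x^2/(2N)}\phi_h(x-y)\big]\,dx.
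\]
On $|x|\le q$, the $j$th derivative of $e^{x^2/(2N)}$ is bounded by $CN^{-j/2}\le Ch^{-j/2}$. Hence
\[
\|\chi_h\|_{L^1(\bR)}\le Cq^{k+1}h^{-(k-1)/2},\qquad\|\chi_h\|_\infty\le Cq^{k+1}h^{-k/2}.
\]
If $h\le N/2$, the Gaussian density of $S_W$ is at most $CN^{-1/2}$, and we use the first estimate. If $h>N/2$, we use the second. This proves \eqref{chi}.

Since $(k-1)/2\ge b$ and $q^{2+2b}=N^{3/2}$, it follows from \eqref{ibp} and \eqref{chi} that
\begin{equation}\label{compare}
|\E F-\E_0F|\le C\max\{h,1\}^{-b}\sum_{i\in W}\|\partial_iF\|_\infty.
\end{equation}

Now let $W=U\cup V$ with $\rho(U,V)=r\ge1$, and put $a=\lfloor r/2\rfloor$. Suppose $a\ge1$. A nearest-neighbour path in $D$ from $U$ to $V$ contains a site at distance exactly $a$ from $U$, and hence at least $a$ from $V$. At least $a^d$ sites of $D$ lie within distance $a-1$ of that site, and none of them is in $W$. So in all cases $\max\{h,1\}\ge(r/3)^d$. Apply \eqref{compare}, with this $W$, to $f$, $g$ and $fg$. As $\E_0[fg]=\E_0f\,\E_0g$, we obtain \eqref{def_eta} with $\eta(r)\le Cr^{-\beta}$. This proves (i).

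\subsection{Proof of Proposition \ref{prop_ode}}

Put $w=(s-1)/(m-1)\in(0,1)$. Then \eqref{def_s} reads $b=s-1+bw$. Fix $\kappa\in(0,1/2]$ such that
\begin{equation}\label{kappa}
\kappa(b+2)\le(2b-1)w.
\end{equation}
All radii in this proof are powers of two. We consider pairs $(r,\theta)$ with
\begin{equation}\label{region}
r\ge r_0,\qquad r^d|\theta|^{2-\kappa}\le1.
\end{equation}
For such pairs $\theta^2r^d\le r^{-d\kappa/2}$. By Lemma \ref{lem_cov}, we can fix $r_0$ so large that \eqref{region} implies $|\varphi_A(\theta)|\ge1/2$ whenever $|A|\le(6r)^d$. Since $\theta_r\le r^{-d}$, condition \eqref{region} holds if $r\ge r_0$ and $|\theta|\le\theta_r$. Define
\[
h_{B,A}(\theta)=\frac{\img\,\E[S_Be^{\img\theta S_A}]}{\varphi_A(\theta)},\qquad H_r(\theta)=\sum_{B\in\cD_r}h_{B,B^r}(\theta).
\]
The function $H_r$ is a local substitute for $\varphi'/\varphi$.

Let $B\in\cD_r$, $A=B^r\subset A'\subset D$ and $T\ge1$. Let $\psi$ clip its argument to $[-|B|T,|B|T]$. Since $\E|S_B|^m\le K|B|^m$, we have $\E|S_B-\psi(S_B)|\le K|B|T^{1-m}$. Under \eqref{region}, Lemma \ref{lem_screen} therefore gives
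\begin{equation}\label{block}
\begin{split}
&\big|\img\,\E[S_Be^{\img\theta S_{A'}}]-h_{B,A}(\theta)\varphi_{A'}(\theta)\big|\\
&\qquad\le C\Big\{\big(|A|+|A'|\,|B|\,T|\theta|\big)r^{-\beta}+|B|\,T(\theta^2r^d)^{L/2}+|B|\,T^{1-m}\Big\}.
\end{split}
\end{equation}

\medskip\noindent\textit{Step 1: consecutive scales.}
For $B\in\cD_r$, let $\widehat B\in\cD_{2r}$ be the block containing it, and take $A'=\widehat B^{2r}$. Since $h_{B,A'}$ is additive in $B$,
\[
H_{2r}-H_r=\sum_{B\in\cD_r}\big(h_{B,\widehat B^{2r}}-h_{B,B^r}\big).
\]
By \eqref{count}, $|A'|\le(6r)^d$ and $\sum_{B\in\cD_r}|\widehat B^{2r}|\le6^dN$. Use \eqref{block} with $T=T_r$, so that $|B|T\le1/\theta_r$. Fix $L$ so large that $T_r\,r^{-d\kappa L/4}\le r^{-\beta}$ for all $r\ge1$. Divide by $|\varphi_{A'}(\theta)|\ge1/2$, sum over $B$ and use \eqref{scales}. Under \eqref{region} we obtain
\begin{equation}\label{step1}
|H_{2r}(\theta)-H_r(\theta)|\le CN\big(\theta_r^{s-1}+|\theta|\,\theta_r^{s-2}\big).
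\end{equation}

\medskip\noindent\textit{Step 2: Taylor expansion at one scale.}
Write $m-1=k+\alpha$ with an integer $k\ge1$ and $\alpha\in(0,1]$. Let $P_r$ be the Taylor polynomial of $H_r$ at zero of order $k$. For $B\in\cD_r$, the variables $Y=S_B/|B|$ and $Z=S_{B^r}/r^d$ have $m$th absolute moments at most $C$, and
\[
h_{B,B^r}(\theta)=\img|B|\,\frac{\E[Ye^{\img tZ}]}{\E e^{\img tZ}},\qquad t=r^d\theta.
\]
As functions of $t$, the numerator and the denominator have $k$ bounded derivatives. Their $k$th derivatives are $\alpha$-H\"older with bounded constants, because $\E[(1+|Y|)|Z|^{k+\alpha}]\le C$. On the interval $|t|\le r^d\theta_r\le1$ the denominator has modulus at least $1/2$, so the quotient has the same properties there. Taylor's formula and \eqref{scales} give
\begin{equation}\label{step2}
|H_r(\theta)-P_r(\theta)|\le CN(r^d|\theta|)^{m-1}\le CN\theta_r^{s-1},\qquad|\theta|\le\theta_r.
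\end{equation}
Moreover $P_r(0)=0$ and $P_r'(0)=-\sum_{B\in\cD_r}\cov(S_B,S_{B^r})$. By Lemma \ref{lem_cov},
\begin{equation}\label{linear}
|P_r'(0)+\sigma^2|\le CN\theta_r^{s-2}.
\end{equation}

\medskip\noindent\textit{Step 3: passage to the whole index set.}
Given a small $u$, let $r$ be the largest power of two with $\theta_r\ge u$. Let $R$ be the largest power of two with $R^du^{2-\kappa}\le1$. Then $r_0\le r\le R$, $\theta_r\le Cu$ and $R^{-\beta}\le Cu^{(2-\kappa)b}$. We take $P=P_r$, so the assertions on $P(0)$ and $P'(0)$ follow from Step 2.

Let $|\theta|\le u$. Sum \eqref{step1} over the radii $r,2r,\dots,R/2$. The terms decrease geometrically because $s>2$. Together with \eqref{step2}, this gives
\begin{equation}\label{step3}
|H_R(\theta)-P(\theta)|\le CNu^{s-1}.
\end{equation}
Next use \eqref{block} at radius $R$, with $A'=D$ and $T=u^{-w-\kappa}$. Summing over $B\in\cD_R$ and using $\theta^2R^d\le u^\kappa$, we get
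\[
|\varphi'(\theta)-H_R(\theta)\varphi(\theta)|\le CN\big\{R^{-\beta}+NTuR^{-\beta}+Tu^{\kappa L/2}+T^{1-m}\big\}.
\]
The first term in braces is at most $Cu^{s-1+\kappa}$, since $b>s-1>1$ and $\kappa\le1/2$. The third obeys the same bound for a large fixed $L$. So does the fourth, which equals $u^{s-1+\kappa(m-1)}$. For the second, the identity $2b+1-w=2s-1+(2b-1)w$ and \eqref{kappa} give
\[
TuR^{-\beta}\le Cu^{2b+1-w-\kappa(b+1)}\le Cu^{2s-1+\kappa}.
\]
Hence $|\varphi'-H_R\varphi|\le CNu^{s-1+\kappa}(1+Nu^s)$. With \eqref{step3}, this proves \eqref{ode}.

\medskip\noindent\textit{Step 4: the case $s<3$.}
For every radius $r\ge r_0$ write $P_r(\theta)=\sum_{j=1}^kc_{r,j}\theta^j$. By \eqref{step1} and \eqref{step2}, $|P_{2r}-P_r|\le CN\theta_r^{s-1}$ on $[-\theta_{2r},\theta_{2r}]$. All norms on the polynomials of degree at most $k$ are equivalent, so rescaling gives
\[
|c_{2r,j}-c_{r,j}|\le CN\theta_r^{s-1-j}.
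\]
Step 2 shows that $|c_{r_0,j}|\le CN$. For $j\ge2$ the exponent $s-1-j$ is negative. Summing over the radii below $r$ then gives $|c_{r,j}|\le CN\theta_r^{s-1-j}$. With \eqref{linear} and the radius $r$ of Step 3, we conclude that $|P_r(\theta)+\sigma^2\theta|\le CNu^{s-1}$ for $|\theta|\le u$. So $P$ may be replaced by $-\sigma^2\theta$ in \eqref{ode}.\qed

\subsection{Proof of Theorem \ref{thm_clt} and Corollary \ref{cor_vec}}

Let $f_n$ be the characteristic function of $S_n/\sigma_n$. These variables have mean zero and variance one. They are therefore tight, $|f_n'|\le1$, and $|f_n|\ge1/2$ on $[-1,1]$. Pass to a subsequence along which $f_n$ converges locally uniformly to a characteristic function $f$. For (i) it suffices to show that $f(t)=e^{-t^2/2}$.

Fix $t_0\ge1$. Assumption \ref{ass_var} implies $\sigma_n\to\infty$, so for large $n$ Proposition \ref{prop_ode} applies with $u=t_0/\sigma_n$. If $P$ is the resulting polynomial, put $Q_n(t)=\sigma_n^{-1}P(t/\sigma_n)$. Then $Q_n(0)=0$ and
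\[
|Q_n'(0)+1|+\sup_{|t|\le t_0}|f_n'(t)-Q_n(t)f_n(t)|=O(N_n\sigma_n^{-s})\to0.
\]
It follows that the $Q_n$ are uniformly bounded on $[-1,1]$. Their degrees are less than $m$. So along a further subsequence their coefficients converge to those of a polynomial $Q$ with $Q(0)=0$ and $Q'(0)=-1$. In the limit, $f(t)=1+\int_0^tQ(y)f(y)\,dy$, that is,
\[
f(t)=\exp\int_0^tQ(y)\,dy,\qquad|t|\le t_0.
\]
The polynomial $Q$ equals $f'/f$ near zero, so it does not depend on $t_0$. The formula therefore holds on all of $\bR$. By Lemma \ref{lem_marc}, $Q$ has degree at most one. Thus $Q(t)=-t$, which proves (i).

For (ii), take as the $n$th row the field of Section \ref{sec_shock} with $\sigma=\sigma_n$. Its Kolmogorov distance to $\Phi$ does not tend to zero. Since $\Phi$ is continuous, convergence in distribution fails.

For the corollary, fix a unit vector $a$, and let $a_n$ be the unit vector in the direction of $\Sigma_n^{-1/2}a$. The scalar array $a_n'X_{i,n}$ satisfies Assumption \ref{ass_class}, and its sum has variance at least $\lambda_{\min}(\Sigma_n)$. Its standardized sum is $a'\Sigma_n^{-1/2}S_n$. Part (i) and the Cram\'er--Wold device finish the proof.\qed

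\subsection{Proof of Proposition \ref{prop_high}}

Fix $p\in(2,3)$ with $p\le s$. By lowering $\beta$, our class is contained in one whose index \eqref{def_s} equals $p$. Apply Proposition \ref{prop_ode}, for that class, to the restriction of $X$ to a set $A$. If $|\theta|\le u_0$ and $\theta^2|A|\le1$, it gives
\[
|\varphi_A'(\theta)+\theta\var(S_A)\varphi_A(\theta)|\le C|A|\,|\theta|^{p-1}.
\]
Using Lemma \ref{lem_cov} and integrating, we obtain, uniformly over the class,
\begin{equation}\label{local}
\varphi_A(\theta)=1-\tfrac12\theta^2\var S_A+O\big(|A|\,|\theta|^p+|A|^2\theta^4\big).
\end{equation}
The rest of the proof uses the original value of $\beta$.

We may assume that $N\theta^2\ge1$, since otherwise \eqref{high} is trivial. Put
\[
\epsilon=\frac{\delta}{b+1},\qquad r=\big\lfloor|\theta|^{-(2-\epsilon)/d}\big\rfloor,\qquad M=r^d,\qquad\mu=\theta^2M.
\]
Then $c|\theta|^\epsilon\le\mu\le|\theta|^\epsilon$ and $M\le\mu N$. By taking $u_1$ small we make $\mu$ small and $r$ large. We shall reduce the variance in steps of order $M$, gaining a factor $1-c\mu$ at each step.

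\medskip\noindent\textit{Step 1: choice of the sites to be damped.}
Let $X$ be any field on $D$ in $\cW(d,m,\beta,K)$ with $\var S\ge vN/2$. For $Q\in\cD_r$ put $g_Q=\cov(S_Q,S)$. Then $\sum_Qg_Q\ge vN/2$, and $|g_Q|\le CM$ by Lemma \ref{lem_cov}. Call $Q$ good if
\[
g_Q\ge\frac{v}{4\cdot3^d}\,|Q^r|.
\]
By \eqref{count}, the other blocks contribute at most $vN/4$ to $\sum_Qg_Q$. So the good blocks contribute at least $vN/4\ge M$. Collect good blocks until the sum of their $g_Q$ first reaches $M$. Let $B$ be their union and let $A=B^r$. Then
\begin{equation}\label{choice}
M\le\cov(S_B,S)\le CM,\qquad|A|\le CM,\qquad\var S_B\le C_1M,
\end{equation}
with a constant $C_1\ge1$. The second bound holds because the blocks are good, and the third follows from it by Lemma \ref{lem_cov}.

\medskip\noindent\textit{Step 2: the effect of damping.}
Put $\lambda=1/C_1$ and $\widetilde X_i=(1-\lambda\mathbf 1\{i\in B\})X_i$. This field belongs to the same class, and we mark its sums and characteristic functions with a tilde. By \eqref{choice}, for a constant $C_2$,
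\begin{equation}\label{drop}
\var S-\var\widetilde S=2\lambda\cov(S_B,S)-\lambda^2\var S_B\in[\lambda M,\,C_2M].
\end{equation}
The quantity $\var S_A-\var\widetilde S_A$ differs from this by $2\lambda\cov(S_B,S_{D\setminus A})$, which is $O(M\theta_r^{s-2})$ by Lemma \ref{lem_cov}. It therefore lies in $[\lambda M/2,CM]$. Applying \eqref{local} to both fields gives, for small $u_1$,
\[
\left|\frac{\varphi_A(\theta)}{\widetilde\varphi_A(\theta)}\right|\le1-\frac{\lambda\mu}{4}+C\big(\mu|\theta|^{p-2}+\mu^2\big)\le1-\frac{\lambda\mu}{8},\qquad|\widetilde\varphi_A(\theta)|\ge\frac12.
\]
Now use Lemma \ref{lem_screen} with $A'=D$, $\psi(x)=e^{-\img\lambda\theta x}$ and $L$ such that $\epsilon L/2\ge2b+1$. It gives
\[
|\widetilde\varphi(\theta)\varphi_A(\theta)-\widetilde\varphi_A(\theta)\varphi(\theta)|\le C\big(N|\theta|M^{-b}+\mu^{L/2}\big)\le CN|\theta|^{2b+1-\epsilon b}.
\]
Dividing by $|\widetilde\varphi_A(\theta)|$, we obtain
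\begin{equation}\label{contract}
|\varphi(\theta)|\le(1-\lambda\mu/8)\,|\widetilde\varphi(\theta)|+CN|\theta|^{2b+1-\epsilon b}.
\end{equation}

\medskip\noindent\textit{Step 3: iteration.}
Start from the given field and repeat Steps 1 and 2 a total of $J=\lceil vN/(2C_2M)\rceil$ times. By \eqref{drop}, the variance before each repetition is at least $vN-(J-1)C_2M\ge vN/2$. All the fields stay in the same class, so the constants do not change. The last characteristic function has modulus at most one. Hence \eqref{contract} yields
\[
|\varphi(\theta)|\le e^{-\lambda\mu J/8}+C\mu^{-1}N|\theta|^{2b+1-\epsilon b}\le e^{-cN\theta^2}+CN|\theta|^{2b+1-\delta},
\]
which proves \eqref{high}.\qed

\subsection{Proof of Theorem \ref{thm_rate}}

Part (ii) follows from Section \ref{sec_shock} with $\sigma^2=N$ if $\gamma=\gamma_1$, and from Section \ref{sec_osc} otherwise. Note that $s>2$ implies $b>1$.

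For (i) we may assume that $\delta\le1$ and that $N$ is large. If $s<3$, put $p=s$. Otherwise fix $p\in(2,3)$ with $(p-2)/2\ge\gamma_2$, which is possible because $\gamma_2<1/2$. Put
\[
U_0=N^{-1/2}\log N,\qquad U=N^{-3/(4b+4)}>U_0.
\]

Let $0<\theta\le U_0$. Apply Proposition \ref{prop_ode} with $u=\theta$ in the class of index $p$ obtained by lowering $\beta$. Bound $|\varphi(\theta)|$ on the right of \eqref{ode} by Proposition \ref{prop_high}. Since $N\theta^p\le1$ and $2b+1-\delta>2$, there is $\kappa'>0$ such that
\[
|\varphi'(\theta)+\sigma^2\theta\varphi(\theta)|\le CN\theta^{p-1}\big(e^{-cN\theta^2}+N^{-\kappa'}\big).
\]
We may take $c\le v/2$. Variation of constants then gives
\begin{align*}
\big|\varphi(\theta)-e^{-\sigma^2\theta^2/2}\big|&\le CN\int_0^\theta e^{-\sigma^2(\theta^2-y^2)/2}\,y^{p-1}\big(e^{-cNy^2}+N^{-\kappa'}\big)\,dy\\
&\le CN\theta^p\big(e^{-cN\theta^2}+N^{-\kappa'}\big).
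\end{align*}
So the range $(0,U_0]$ contributes at most $CN^{1-p/2}$ to the integral in Lemma \ref{lem_esseen}.

By Proposition \ref{prop_high}, the range $[U_0,U]$ contributes at most $CN^{-1}+CNU^{2b+1-\delta}$. Our choice of $U$ gives
\[
NU^{2b+1}=\frac1{\sqrt N\,U}=N^{-\gamma_2},\qquad U^{-\delta}\le N^\delta.
\]
Lemma \ref{lem_esseen} now yields $\Delta(X)\le C(N^{1-p/2}+N^{-\gamma_2+\delta})$. By the choice of $p$, this proves (i). The final assertions of the theorem follow from (i) and (ii) by taking $\delta$ small.\qed

\subsection{Proof of Theorem \ref{thm_ls}}

We have $J_n(\widehat\xi_n-\xi_0)=\sum_iz_{i,n}X_{i,n}$, and the array $z_{i,n}X_{i,n}$ satisfies Assumption \ref{ass_class}. So (i) follows from Corollary \ref{cor_vec}. For (ii), let $e$ be the unit vector in the direction of $J_n^{-1}a$. The ratio in the statement is the standardized sum of the field $(e'z_{i,n})X_{i,n}$. This field lies in $\cW(d,m,\beta,K)$, and its sum has variance at least $vN_n$, so Theorem \ref{thm_rate}(i) applies. When the only regressor is an intercept, $\widehat\xi_n-\xi_0=S_n/N_n$. Optimality then follows from Theorems \ref{thm_clt}(ii) and \ref{thm_rate}(ii).\qed

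\end{document}
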